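# NEAR-OPTIMAL GAUSSIAN BOTTLENECKS ARE QUANTIZERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational information bottleneck (IB) methods search over Gaussian encoders and replace compression by an upper bound. We determine how close they can come to the true optimum with unlimited data and network capacity. The source consists of $n$ i.i.d. finite features with noisy labels, under a second-order condition that holds at every nontrivial optimum when the features are binary. Our main result is a *rigidity theorem*: a Gaussian encoder within $\Delta$ nats of the optimum is equivalent, up to $O((\Delta+1)\log^3 n)$ nats, to a deterministic quantizer. It holds in every latent dimension, for arbitrary means and for input-dependent covariances bounded above and below. From it we derive sharp approximation errors for each such source. The best Gaussian encoder misses the optimum by $\frac12\log n+O(\log\log n)$ nats, and the nonlinear IB objective attains this. The variational IB objective misses it by an explicit constant times $\sqrt n$. The conditional entropy bottleneck can miss it by a constant times $n$.

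## 1 Introduction

The information bottleneck (Tishby et al., 2000) seeks a representation $T$ of an input $X$ that keeps information about a label $Y$ and discards the rest. Its optimal encoders are typically stochastic. The standard implementations are the variational IB (VIB; Alemi et al., 2017), the nonlinear IB (NIB; Kolchinsky et al., 2019) and the conditional entropy bottleneck (CEB; Fischer, 2020). All three obtain their randomness by drawing $T$ from a Gaussian whose parameters are computed by a network.

The Bootstrapped Information Bottleneck (BIB; Anonymous, 2027) places confidence regions around the bounds these methods report, in order to solve the IB problem with a statistical guarantee. It returns the most compressive candidate that is certified to be sufficient. This addresses feasibility, but optimality also requires that some candidate lie near the information curve. Whether one does is a question about Gaussian encoders that validation data cannot settle.

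For jointly Gaussian $(X,Y)$, Gaussian encoders are optimal (Chechik et al., 2005). For other sources, the closest work concerns variational autoencoders. Dai and Wipf (2019) construct Gaussian models that become tight by becoming deterministic. Shekhovtsov et al. (2022) characterize exactly tight exponential-family models, and give an approximate version for finite latent spaces that excludes nearly deterministic encoders by assumption.

Deterministic encoders (Strouse and Schwab, 2017) come within a logarithm of the optimal rate, by the strong functional representation lemma (Li and El Gamal, 2018). Redundancies of order $\log n$ are known to be necessary in lossy coding (Zhang et al., 1997) and channel synthesis (Sriramu and Wagner, 2024). Those converses bound the length of a discrete message. They do not apply to a stochastic encoder charged by mutual information, whose redundancy can be zero.

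We show that on discrete memoryless sources Gaussian noise cannot supply the randomness that the optimum uses. A Gaussian encoder can approach the information curve only by quantizing.

### 1.1 Summary of contributions

- **Stability.** Every near-optimal encoder, Gaussian or not, has a posterior close to a mixture of few products of optimal single-feature posteriors (Theorem 3.1).
- **Rigidity.** Every near-optimal Gaussian encoder is close to a quantizer. Up to logarithms, the error is linear in its suboptimality, and it does not depend on the latent dimension (Theorem 3.2).
- **Sharp approximation errors.** We find the leading term of the error of exact mutual information, NIB and VIB for every regular source, and give a condition under which the error of CEB is linear (Section 4).

## 2 Information bottleneck with Gaussian encoders

Let $P$ be a strictly positive distribution on a finite set $\mathcal X$. Let $K(y|x)>0$ be a channel to a finite set $\mathcal Y$. The input $X=(X_1,\dots,X_n)$ and label $Y=(Y_1,\dots,Y_n)$ consist of $n\ge3$ independent pairs with law $P(x)K(y|x)$. Here $n$ counts features, and all quantities are population quantities in nats. We write $D$ for relative entropy, $d_H$ for Hamming distance and $Y_{-i}$ for $Y$ without its $i$th entry.

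A representation satisfies the Markov condition $T-X-Y$. The IB problem is

$$\min I(X;T)\quad\text{subject to}\quad I(Y;T)\ge\alpha. \tag{1}$$

Fix a trade-off parameter $\beta\in(0,1)$ and put $\lambda=1/\beta$. In units of compression, the Lagrangian is $I(X;T)-\lambda I(Y;T)$. Its minimum is $n\mathcal L^*$, where $\mathcal L^*\le0$ is the minimum for one feature (Witsenhausen and Wyner, 1975). The *excess* of $T$ is

$$\Delta(T)=I(X;T)-\lambda I(Y;T)-n\mathcal L^*\ \ge 0 .$$

### 2.1 Regular sources

For a distribution $Q$ on $\mathcal X$, let $\phi(Q)=D(Q\|P)-\lambda D(QK\|PK)$. For one feature the Lagrangian is $\mathbb E\,\phi(P_{X|T})$, so $\mathcal L^*$ is the lower convex envelope of $\phi$ at $P$. Take an affine function $\ell\le\phi$ with $\ell(P)=\mathcal L^*$, and set $\Gamma=\phi-\ell\ge0$. The one-feature excess is then $\mathbb E\,\Gamma(P_{X|T})$. We call the zeros of $\Gamma$ *contact points*.

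**Definition 2.1.** The source is *regular* at $\beta$ if $\mathcal L^*<0$ and the Hessian of $\Gamma$ along the simplex is positive definite at every contact point.

The condition $\mathcal L^*<0$ says that the constant representation is not optimal.

**Proposition 2.2.** *A regular source has finitely many contact points $Q_1,\dots,Q_m$. They are strictly positive and different from $P$, the distributions $Q_sK$ are distinct, and for some $c>0$*

$$\Gamma(Q)\ge c\min_sD(Q\|Q_s)\quad\text{for all }Q. \tag{2}$$

*If $|\mathcal X|=2$, every source with $\mathcal L^*<0$ is regular.*

The proof is in Appendix A.1. The binary case is closely related to the two-minimizer theorem of Tang and Chen (2026).

For a word $s\in[m]^n$, write $Q_s=\bigotimes_iQ_{s_i}$ and $Q_sK=\bigotimes_iQ_{s_i}K$. The smallest rate of an optimal one-feature encoder is

$$R=\min\Big\{\sum_s\pi_sD(Q_s\|P):\ \pi\ge0,\ \sum_s\pi_sQ_s=P\Big\}>0 .$$

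### 2.2 Gaussian encoders and their compression bounds

**Definition 2.3.** Fix $\sigma\in(0,1]$. A *$\sigma$-bounded Gaussian encoder* draws $T\in\mathbb R^d$ from $q_x=\mathcal N(\mu_x,\Sigma_x)$ when $X=x$, where $\sigma^2I\preceq\Sigma_x\preceq\sigma^{-2}I$. The dimension $d$ and the maps $x\mapsto\mu_x,\Sigma_x$ are otherwise arbitrary.

This covers every architecture with a fixed noise level or clipped log-variances. With $\gamma=\mathcal N(0,I)$, the measures of compression that we compare are

$$\begin{aligned}
\mathcal C_{\rm MI}&=I(X;T),\\
\mathcal C_{\rm NIB}&=-\textstyle\sum_xP^n(x)\log\sum_{x'}P^n(x')e^{-D(q_x\|q_{x'})},\\
\mathcal C_{\rm VIB}&=\mathbb E\,D(q_X\|\gamma),\\
\mathcal C_{\rm CEB}&=I(Y;T)+\inf_{\eta,\Sigma}\mathbb E\,D\big(q_X\,\|\,\mathcal N(\eta_Y,\Sigma)\big).
\end{aligned}$$

Each is at least $I(X;T)$; for NIB see Kolchinsky and Tracey (2017). The backward encoder of CEB has a label-dependent mean and a common covariance. We grant every method an ideal decoder and define its *approximation error* as

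$$\Delta_n^{\bullet}=\inf\big[\mathcal C_\bullet-\lambda I(Y;T)\big]-n\mathcal L^*,$$

where the infimum is over $\sigma$-bounded Gaussian encoders.

From now on the source is regular. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $(P,K,\beta,\sigma)$.

## 3 Rigidity of near-optimal encoders

### 3.1 Arbitrary encoders

**Theorem 3.1 (Stability).** *For every representation $T$ there is a word $S=S(T,Y)\in[m]^n$ such that each of*

$$H(S|T),\qquad \mathbb E\,D(P_{X|T,S}\,\|\,Q_S),\qquad \mathbb E\,D(P_{Y|T,S}\,\|\,Q_SK)$$

*is at most $\delta:=C(\Delta(T)+1)\log n$.*

*Proof outline.* An exact identity splits the excess into single-feature excesses, a total correlation and a dual total correlation. We obtain $S_i$ by rounding the law of $X_i$ given $(T,Y_{-i})$ to a contact point. Given $T$, either half of the labels nearly determines $S$, and the two halves share little information. Hence $S$ has little conditional entropy. The link between dual total correlation and mixtures of products is due to Austin (2020). The full proof is in Appendix A.2.

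### 3.2 Gaussian encoders

**Theorem 3.2 (Rigidity).** *For every $\sigma$-bounded Gaussian encoder there is a deterministic quantizer $U=f(X)\in[m]^n$ with*

$$H(U|T)+I(X;T|U)\le C(\Delta(T)+1)\log^3n .$$

*Moreover, $\mathbb E\,d_H(S,U)\le C(\Delta(T)+1)\log^2n$.*

Thus $T$ nearly determines $U$ and says almost nothing else about $X$.

*Proof outline.* We rotate the encoder's noise through an angle of order $\tau$. The rotated draw reveals only $O(\tau^2(H(S|X)+\delta))$ new nats, and by Theorem 3.1 this limits how many symbols of $S$ change. But $O(1/\tau)$ such rotations produce an independent draw. A quadratic cost per step over a linear number of steps forces $H(S|X)$ to be small. Chaining small rotations is a device of Kindler and O'Donnell (2012). The full proof is in Appendix A.3.

**Remark 3.3.** Let $T_1,T_2$ be independent draws from the encoder at the same input. Since $I(X;T_2|T_1)\le H(U|T)+I(X;T|U)$, the second draw reveals at most $C(\Delta(T)+1)\log^3n$ nats. The optimal featurewise encoder has excess zero, yet its second draw reveals a positive multiple of $n$ nats. So the Gaussian assumption is essential.

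## 4 Approximation error of popular IB methods

### 4.1 Exact mutual information and NIB

**Theorem 4.1.** *Both $\Delta_n^{\rm MI}$ and $\Delta_n^{\rm NIB}$ equal $\frac12\log n+O(\log\log n)$.*

Even a perfect estimator of mutual information therefore leaves Gaussian encoders at a growing distance from the information curve. To leading order, the NIB bound adds no further cost.

*Proof outline.* Rigidity confines $\log(Q_S(X)/P^n(X))$ to a polylogarithmic window determined by $S$. Under a product posterior this sum would spread over a window of width $\sqrt n$. The mismatch costs $\frac12\log n$ nats of total correlation. The full proof is in Appendix A.4.

### 4.2 VIB

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 4.2.** *As $n\to\infty$,*

$$\Delta_n^{\rm VIB}=\frac{\varphi(\Phi^{-1}(\beta))}{\beta}\,\sigma\sqrt{2nR}+o(\sqrt n).$$

*Proof outline.* By rigidity, the encoder must transmit a codeword through its own noise. The log-likelihood ratio against the prior fluctuates with variance at least $(2-o(1))\sigma^2nR$. An upward fluctuation wastes rate, and a downward fluctuation leaves the codeword ambiguous. Balancing the two losses gives the constant. The matching encoder uses orthogonal signals, as in minimum-energy channel coding (Polyanskiy et al., 2011). The full proof is in Appendix A.5.

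### 4.3 CEB

Let $\rho$ be the maximal correlation of $(X_1,Y_1)$.

**Proposition 4.3.** *If $\rho^2\le\beta$, then $\beta|\mathcal L^*|\,n\le\Delta_n^{\rm CEB}\le|\mathcal L^*|\,n$. For every $\beta\in(0,1)$ there is a regular binary source with $\rho^2\le\beta$.*

The proof is in Appendix A.6. It uses the fact that $I(Y;T)/I(X;T)$ can exceed $\rho^2$ (Anantharam et al., 2013). On such a source, NIB, VIB and CEB have errors of order $\log n$, $\sqrt n$ and $n$, respectively.

### 4.4 Consequence for certified model selection

At the target $\alpha=\beta n(R-\mathcal L^*)$, the optimal value of (1) is $nR$. By the definition of $\Delta_n^\bullet$, every $\sigma$-bounded Gaussian encoder that meets this target has

$$\mathcal C_\bullet\ge nR+\Delta_n^\bullet .$$

Whenever a BIB confidence region covers the population values of a candidate's bounds and certifies the target, the compression it certifies is at least this large. More validation data, a finer grid of $\beta$ values and larger networks leave this limit unchanged.

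## 5 Limitations

The results assume independent features, a strictly positive label channel and covariance bounds that are uniform in $n$. Regularity is proved for binary features and is a hypothesis for larger alphabets. The powers of $\log n$ in Theorem 3.2 are probably not optimal. The encoders that attain the upper bounds use exponentially large codebooks, and the VIB construction also uses an exponentially large latent dimension. We do not determine the error of CEB when $\rho^2>\beta$ or when its backward covariance depends on the label.

## 6 Conclusion

On regular discrete memoryless sources, a Gaussian encoder approaches the IB optimum only by behaving as a quantizer. This fixes the approximation errors of exact mutual information, NIB and VIB, including their leading constants. It also identifies a part of the gap between a certified model and the information curve that persists with unlimited data.

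## A Proofs

We write $\Delta=\Delta(T)$ and $z_\pm=\max(\pm z,0)$. The letter $p$ denotes probabilities and densities under the true joint law. Three elementary facts are used repeatedly.

- **(E1)** Under $\mu$, $\mathbb E(\log\frac{d\mu}{d\nu})_-\le1$. Hence $\mathbb E|\log\frac{d\mu}{d\nu}|\le D(\mu\|\nu)+2$.
- **(E2)** For any event $E$, $D(\mu\|\nu)\ge\mu(E)\log(1/\nu(E))-\log2$.
- **(E3)** Random words in $[m]^n$ satisfy $H(S|S')\le C(1+\mathbb E\,d_H(S,S'))\log n$. To see this, describe the number of disagreements, and then the position and value of each.

### A.1 Proof of Proposition 2.2

Since $K>0$, the term $D(QK\|PK)$ is smooth on the closed simplex. The term $D(Q\|P)$ has inward derivative $-\infty$ at the boundary. So contact points are interior, and stationarity gives

$$Q(x)\propto\exp\Big(a(x)+\lambda\sum_yK(y|x)\log (QK)(y)\Big)$$

for a fixed function $a$. A contact point is therefore determined by $QK$. Also $\Gamma(P)=-\mathcal L^*>0$, so $P$ is not a contact point.

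Positive definite Hessians make the contact points isolated, and compactness makes them finite in number. Near $Q_s$, both $\Gamma(Q)$ and $D(Q\|Q_s)$ are comparable to $\|Q-Q_s\|^2$. Away from the contact points, $\Gamma$ is bounded below and each $D(\cdot\|Q_s)$ is bounded above. This proves (2).

Now let $\mathcal X=\{0,1\}$ and $\mathcal L^*<0$. Put $a_y=K(y|0)$, $b_y=K(y|1)$ and $r=Q(1)$. Then $a\ne b$, and differentiation gives

$$r(1-r)\phi''(r)=1-\lambda+\lambda\sum_y\frac{a_yb_y}{(1-r)a_y+rb_y}.$$

The right side is strictly convex in $r$ and equals $1$ at both endpoints. Since $\mathcal L^*<0=\phi(P)$, the function $\phi$ is not convex. Hence $\phi''$ is negative on a nonempty open interval and positive outside its closure. A contact point has $\Gamma=\Gamma'=0$. If it lay in that closure, $\Gamma$ would be negative nearby. So $\Gamma''>0$ at every contact point. ∎

### A.2 Proof of Theorem 3.1

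Let $\nu_i$ be the law of $X_i$ given $(T,Y_{-i})$. Define the nonnegative quantities

$$\mathsf{TC}=\sum_iH(X_i|T,Y)-H(X|T,Y),\qquad \mathsf{DTC}=H(Y|T)-\sum_iH(Y_i|T,Y_{-i}).$$

**Lemma A.1.** $\Delta=\sum_i\mathbb E\,\Gamma(\nu_i)+\mathsf{TC}+(\lambda-1)\mathsf{DTC}$.

*Proof.* For a Markov chain $V-X-Y$,

$$H(X|V)=H(Y|V)+H(X|Y,V)-H(Y|X). \tag{3}$$

The Lagrangian of $V$ thus equals $(\lambda-1)H(Y|V)-H(X|Y,V)$ plus the constant $H(X)-\lambda H(Y)+H(Y|X)$, which is additive over features. Apply this to $T-X-Y$ and to each chain $(T,Y_{-i})-X_i-Y_i$, and subtract. The $i$th chain has excess $\mathbb E\,\Gamma(\nu_i)$. ∎

Let $S_i$ minimize $D(\nu_i\|Q_s)$ over $s$, with ties broken by a fixed rule. Then $S_i$ is a function of $(T,Y_{-i})$. By (2) and Lemma A.1,

$$\sum_i\mathbb E\,D(\nu_i\|Q_{S_i})\le C\Delta. \tag{4}$$

**Lemma A.2.** *Let $A\subseteq[n]$ contain each index with probability $\varepsilon$, independently of the other indices and of $(X,Y,T)$. There is a word $\hat S^A$, determined by $(A,T,Y_A)$, with $\mathbb E\,d_H(\hat S^A,S)\le C\Delta/\varepsilon$.*

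*Proof.* Let $\hat S_i^A$ be the index $s$ for which $Q_sK$ is nearest in $\ell_1$ to the law of $Y_i$ given $(T,Y_{A\setminus i})$. The distributions $Q_sK$ are separated, and $\nu_iK$ is the law of $Y_i$ given $(T,Y_{-i})$. For fixed $A$, the triangle, Pinsker and Markov inequalities give

$$\Pr[\hat S_i^A\ne S_i]\le C\,\mathbb E\,D(\nu_i\|Q_{S_i})+C\,I(Y_i;Y_{-i}|T,Y_{A\setminus i}).$$

Let $a_k$ be the average of $I(Y_i;Y_{-i}|T,Y_B)$ over $i$ and over sets $B\not\ni i$ of size $k$. This sequence is nonincreasing. The chain rule in a random order gives $\sum_{k=0}^{n-1}a_k=\mathsf{DTC}$, so $a_k\le\mathsf{DTC}/(k+1)$.

The size of $A\setminus i$ is binomial, and $\mathbb E(|A\setminus i|+1)^{-1}\le1/(\varepsilon n)$. Summing over $i$, the mutual informations contribute at most $\mathsf{DTC}/\varepsilon$ in expectation. Now use (4) and Lemma A.1. ∎

*Entropy of $S$.* Taking $\varepsilon=1/2$, we can fix $A$ so that both $\hat S^A$ and $\hat S^{A^c}$ are within expected distance $C\Delta$ of $S$. We have

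$$H(S|T)\le H(S|T,Y_A)+H(S|T,Y_{A^c})+I(Y_A;Y_{A^c}|T).$$

By (E3), the first two terms are at most $C(\Delta+1)\log n$. For every set $B$, the chain rule gives

$$H(Y_B|T,Y_{B^c})\ge\sum_{i\in B}H(Y_i|T,Y_{-i}). \tag{5}$$

Applying (5) to $A$ and $A^c$ bounds the last term by $\mathsf{DTC}\le C\Delta$.

*The two divergences.* Because $S_i$ is a function of $(T,Y_{-i})$,

$$-\mathbb E\log Q_{S_i}(X_i)=H(X_i|T,Y_{-i})+\mathbb E\,D(\nu_i\|Q_{S_i}).$$

By (3), $\sum_iH(X_i|T,Y_{-i})-H(X|T)=\mathsf{TC}-\mathsf{DTC}$. Also $H(X|T,S)\ge H(X|T)-H(S|T)$. Together with (4), these give

$$\mathbb E\,D(P_{X|T,S}\|Q_S)\le\mathsf{TC}-\mathsf{DTC}+C\Delta+H(S|T).$$

The same calculation for $Y$, with $D(\nu_iK\|Q_{S_i}K)\le D(\nu_i\|Q_{S_i})$, gives

$$\mathbb E\,D(P_{Y|T,S}\|Q_SK)\le-\mathsf{DTC}+C\Delta+H(S|T).$$

Both are at most $C(\Delta+1)\log n$. ∎

By the chain rule, the theorem also gives

$$I(X;T|S)+\mathbb E\,D(P_{X|S}\|Q_S)\le\delta. \tag{6}$$

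### A.3 Proof of Theorem 3.2

Write $g_x(t)=\nabla\log q_x(t)=-\Sigma_x^{-1}(t-\mu_x)$.

**Lemma A.3.** *Suppose that $(X,\tilde X,T)$ and $(\tilde X,X,T)$ have the same law, and put $J=I(\tilde X;T|X)$. Then*

$$\mathbb E|g_X(T)-g_{\tilde X}(T)|^2\le\frac{16J}{\sigma^2},\qquad \mathbb E\|\Sigma_X^{-1}-\Sigma_{\tilde X}^{-1}\|_F^2\le\frac{16J}{\sigma^4}.$$

*Proof.* For a pair $(x,\tilde x)$, let $w$ be the conditional law of $T$. Write $\sqrt{q_xq_{\tilde x}}=e^{-B}\bar q$, where $\bar q$ is a probability density. By symmetry,

$$J=\tfrac12\mathbb E\big[D(w\|q_X)+D(w\|q_{\tilde X})\big]=\mathbb E\big[B+D(w\|\bar q)\big]. \tag{7}$$

The density $\bar q$ is Gaussian with precision $M=\frac12(\Sigma_x^{-1}+\Sigma_{\tilde x}^{-1})\preceq\sigma^{-2}I$. Choose affine coordinates $z$ in which $\bar q$ is standard and both precision matrices are diagonal. The two densities are then proportional to $\exp\sum_l\big(-\frac12(1\pm e_l)z_l^2\pm b_lz_l\big)$ with $|e_l|<1$. Gaussian integration gives

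$$B=\sum_l\Big[-\frac14\log(1-e_l^2)+\frac{b_l^2}{2(1-e_l^2)}\Big].$$

Thus $\|\Sigma_x^{-1}-\Sigma_{\tilde x}^{-1}\|_F^2\le4\sigma^{-4}\sum_le_l^2\le16\sigma^{-4}B$. With (7), this proves the second claim.

For the first, let $F=\frac14\sum_l(b_l-e_lz_l)^2$. The bound on $M$ gives $|g_x-g_{\tilde x}|^2\le16F/\sigma^2$. Another Gaussian integration gives

$$\log\mathbb E_{\bar q}e^F=\sum_l\Big[-\frac12\log\Big(1-\frac{e_l^2}2\Big)+\frac{b_l^2}{4-2e_l^2}\Big]\le B.$$

The Donsker–Varadhan inequality now yields $\mathbb E_wF\le B+D(w\|\bar q)$. Average and use (7). ∎

**Step 1: a posterior replica.** Draw $\tilde X$ from $P_{X|T,S}$, conditionally independently of $X$. Lemma A.3 applies. The Markov chain $\tilde X-(T,S)-X$ and (6) give

$$J\le H(S|X)+I(\tilde X;T|S,X)\le H(S|X)+I(\tilde X;T|S)\le H(S|X)+\delta. \tag{8}$$

**Step 2: a small rotation reveals little.** Let $0<\tau\le\sigma/2$. Given $X=x$, draw independent $Z\sim\mathcal N(\mu_x,\Sigma_x-\tau^2I)$ and $\xi\sim\mathcal N(0,I)$, and set

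$$T=Z+\tau\xi,\qquad T'=Z-\tau\xi .$$

Both have law $q_x$. Draw label vectors $Y,Y'$ that are independent of each other and of the noise given $X$. Put $S=S(T,Y)$ and $S'=S(T',Y')$. Given $(X,T,S)$, the law of $T'$ is

$$\mathcal N\big(T+2\tau^2g_X(T),\ 4\tau^2(I-\tau^2\Sigma_X^{-1})\big).$$

The matrices $I-\tau^2\Sigma_x^{-1}$ have spectrum in $[3/4,1]$. The divergence between these laws for two inputs $x,\tilde x$ is therefore at most

$$C\tau^2|g_x(T)-g_{\tilde x}(T)|^2+C\tau^4\|\Sigma_x^{-1}-\Sigma_{\tilde x}^{-1}\|_F^2 .$$

The law of $T'$ given $(T,S)$ is the mixture of these laws over $\tilde X$. Convexity of relative entropy and Lemma A.3 give

$$I(X;T'|T,S)\le C\tau^2J. \tag{9}$$

**Step 3: a small rotation changes few symbols.** Let $\Pi$ be the law of $X$ given $(T,S,T',S')$. By Theorem 3.1 and (9),

$$\mathbb E\,D(\Pi\|Q_S)\le\delta+I(X;T'|T,S)+H(S'|T')\le2\delta+C\tau^2J .$$

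By symmetry, the same bound holds for $Q_{S'}$. For any distribution $\Pi$ and any words $s,s'$,

$$D(\Pi\|Q_s)+D(\Pi\|Q_{s'})\ge-2\log\sum_x\sqrt{Q_s(x)Q_{s'}(x)}\ge c\,d_H(s,s').$$

Hence

$$\mathbb E\,d_H(S,S')\le C(\delta+\tau^2J). \tag{10}$$

**Step 4: chaining rotations.** Let $k=\lceil1/(\sigma\tau)\rceil$. Given $X=x$, we construct $T^{(0)},\dots,T^{(2k)}$ so that consecutive pairs have the law of $(T,T')$ and the two ends are independent.

Consider an eigendirection of $\Sigma_x$ with eigenvalue $v$. In it, $T$ and $T'$ have correlation $\cos\theta$, where $\sin(\theta/2)=\tau/\sqrt v$. Thus $2\sigma\tau\le\theta\le\pi/3$.

Place unit vectors $u_0,u_2,\dots,u_{2k}\in\mathbb R^3$ at equal spacing on a quarter of a great circle. The spacing $\pi/(2k)$ is at most $2\theta$, so each consecutive pair has a unit vector $u_{2j+1}$ at angle $\theta$ from both. Define this coordinate of $T^{(j)}-\mu_x$ to be $\sqrt v\,\langle u_j,\xi\rangle$, where $\xi\sim\mathcal N(0,I_3)$ is drawn independently for each eigendirection. The consecutive covariances are correct, and $u_0\perp u_{2k}$ makes the ends independent.

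Give each $T^{(j)}$ its own independent label vector, and let $S^{(j)}$ be the resulting word. Put $h=\mathbb E\,d_H(S^{(0)},S^{(2k)})$. The two end words are conditionally i.i.d. given $X$, so (E3) gives

$$H(S|X)\le H(S^{(2k)}|S^{(0)})\le C(1+h)\log n .$$

The triangle inequality, (10) and (8) now give

$$h\le\frac{C\delta}\tau+C\tau(1+h)\log n .$$

Take $\tau=c/\log n$ with $c$ small. Since $h\le n$ is finite, we can absorb the last term and obtain $h\le C\delta\log n$.

**Step 5: the quantizer.** Let $f(x)$ minimize $\mathbb E[d_H(S,u)\mid X=x]$ over words $u$, and put $U=f(X)$. Then $\mathbb E\,d_H(S,U)\le h$, which is the second claim. By (E3), both $H(U|S)$ and $H(S|U)$ are at most $C\delta\log^2n$. Because $U$ is a function of $X$,

$$H(U|T)\le H(S|T)+H(U|S),\qquad I(X;T|U)\le H(S|U)+I(X;T|S).$$

Theorem 3.1 and (6) complete the proof. ∎

### A.4 Proof of Theorem 4.1

Since $\Delta_n^{\rm MI}\le\Delta_n^{\rm NIB}$, we bound the first from below and the second from above.

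**Lower bound.** We may assume $\Delta\le\log n$. Then $H(S|X)\le H(S|U)\le C\log^4n$. Define

$$G=\log\frac{Q_S(X)}{P^n(X)}+\log p(S)=\log p(S|X)-\log\frac{p(X|S)}{Q_S(X)} .$$

By (6) and (E1), $\mathbb E|G|\le C\log^4n$.

Call an index $i$ good if $\min_x\nu_i(x)\ge\frac12\min_{s,x}Q_s(x)$. By (4), the expected number of other indices is at most $C\log n$. Let $E$ be the event that $|G|\le\log^5n$ and at least $n/2$ indices are good. Markov's inequality gives $\Pr[E]\ge1-C/\log n$.

The quantity $\mathsf{TC}$ is the divergence of the true law from the law under which, given $(T,Y)$, the $X_i$ are independent with the same marginals. These marginals are proportional to $\nu_i(x)K(Y_i|x)$, so they are bounded below at good indices.

Under this second law and given $(T,Y)$, the word $S$ is fixed, and $G$ is a constant plus a sum of independent bounded terms. No function $\log(Q_s/P)$ is constant, because $Q_s\ne P$. So the variance is at least $cn$ whenever half the indices are good. By the Berry–Esseen theorem, $E$ has probability at most $Cn^{-1/2}\log^5n$ under the second law. Lemma A.1 and (E2) give

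$$\Delta\ge\mathsf{TC}\ge\Big(1-\frac C{\log n}\Big)\log\frac{\sqrt n}{C\log^5n}-\log2=\frac12\log n-O(\log\log n).$$

**Upper bound.** We use two-stage simulation, an idea of Sriramu and Wagner (2024). Let $T^*$ apply an optimal one-feature encoder of rate $R$ independently to each feature.

**Lemma A.4.** *There is $W$, independent of $(X,Y)$, such that $T^*$ can be realized as $f_W(X)$ with*

$$H(T^*|W)\le nR+\tfrac12\log n+O(\log\log n).$$

*Proof.* Put $\imath(x,t)=\log\frac{p(t|x)}{p(t)}$ and $\Lambda=\lfloor\imath(X,T^*)\rfloor$. This integer variable has variance $O(n)$, so $H(\Lambda)\le\frac12\log n+O(1)$. The strong functional representation lemma (Li and El Gamal, 2018) realizes $\Lambda$ as a function of $X$ and an independent $W_1$, with

$$H(\Lambda|W_1)\le I(X;\Lambda)+\log(I(X;\Lambda)+1)+O(1).$$

Let $W_2$ consist of i.i.d. proposals from the law of $T^*$, with independent uniform marks. Accept a proposal $t$ with probability $e^{\imath(X,t)-\Lambda-1}\mathbf 1\{\lfloor\imath(X,t)\rfloor=\Lambda\}$. The first accepted proposal has the law of $T^*$ given $(X,\Lambda)$. Its index $N$ is conditionally geometric with mean $e^{\Lambda+1}/p(\Lambda|X)$.

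The logarithm of a geometric variable is within $O(1)$ of the logarithm of its mean in $L^1$. Hence

$$\mathbb E|\log N-\Lambda|\le H(\Lambda|X)+O(1).$$

The integer $\lfloor\log N\rfloor-\Lambda$ thus has mean absolute value $O(\log n)$, and so has entropy $O(\log\log n)$. Therefore

$$H(N|\Lambda)\le\mathbb E\log N+O(\log\log n)\le nR+H(\Lambda|X)+O(\log\log n).$$

Take $W=(W_1,W_2)$ and add the bounds on $H(\Lambda|W_1)$ and $H(N|\Lambda)$. ∎

We have $I(Y;T^*|W)\ge I(Y;T^*)$ and $\Delta(T^*)=0$. So the quantizers $U=f_w(X)$ have average excess at most $\frac12\log n+O(\log\log n)$. Fix one that attains this bound, label its values by integers, and draw $T\sim\mathcal N(aU,1)$. As $a\to\infty$, $\mathcal C_{\rm NIB}\to H(U)$ and $I(Y;T)\to I(Y;U)$. ∎

### A.5 Proof of Theorem 4.2

Let $\psi(z)=z_++(\lambda-1)z_-=z+\lambda z_-$. This function is nonnegative, Lipschitz, subadditive and positively homogeneous. For standard normal $\xi$, differentiating in $y$ gives

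$$\kappa:=\min_y\mathbb E\,\psi(\xi+y)=\varphi(\Phi^{-1}(\beta))/\beta .$$

Let $y_*$ be the minimizer. Put $L=\log(q_X(T)/\gamma(T))$, so that $\mathcal C_{\rm VIB}=\mathbb EL$.

**Upper bound.** Take a quantizer $U$ with law $\pi$, and use one latent coordinate for each of its values. Let $b_u=\sqrt{2\log(1/\pi_u)}$. When $U=u$, set coordinate $u$ to $b_u+\sigma(y_*+\xi)$ and let the other coordinates be independent standard normals. Then

$$L':=L+\log\pi_U=\sigma b_U(y_*+\xi)+O(1+\xi^2).$$

For $u\ne U$, the ratio $q_u(T)/\gamma(T)$ depends only on coordinate $u$. Given $U$, it has mean one and is independent of $L$. Jensen's inequality gives

$$H(U|T)\le\mathbb E\log(1+e^{-L'})\le\mathbb E(L')_-+\log2 .$$

Since $I(Y;T)\ge I(Y;U)-H(U|T)$,

$$\mathcal C_{\rm VIB}-\lambda I(Y;T)-n\mathcal L^*\le\Delta(U)+\mathbb E\psi(L')+O(1)\le\Delta(U)+\kappa\sigma\sqrt{2H(U)}+O(1).$$

Average over the quantizers of Lemma A.4 and use concavity of the square root. This gives $\Delta_n^{\rm VIB}\le\kappa\sigma\sqrt{2nR}+O(\log n)$.

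**Lower bound.** Put $\omega=\log(p(T)/\gamma(T))$. The VIB objective of an encoder exceeds $n\mathcal L^*$ by $\Delta_V=\Delta+\mathbb E\omega$, where $\mathbb E\omega\ge0$. We may assume $\Delta_V=O(\sqrt n)$. Take $S$ and $U$ from Theorems 3.1 and 3.2.

Draw $A$ as in Lemma A.2 with $\varepsilon=n^{-1/4}$. All quantities below are computed given $A$ and then averaged over it. Write $(Q_SK)(Y_A)=\prod_{i\in A}(Q_{S_i}K)(Y_i)$, and define

$$\imath=\log\frac{q_X(T)}{p(T|Y_A)},\qquad\zeta=\log\frac{(Q_SK)(Y_A)}{p(Y_A|T)} .$$

Bayes' rule gives

$$L=\imath+\log\frac{(Q_SK)(Y_A)}{p(Y_A)}+(\omega-\zeta). \tag{11}$$

**Step 1: the excess controls $\omega-\zeta$.** Since $S_i$ is a function of $(T,Y_{-i})$, we have $\mathbb E\log(Q_{S_i}K)(Y_i)\le-H(Y_i|T,Y_{-i})$. With (5) applied to $A^c$, this yields

$$\mathbb E\zeta\le H(Y_A|T)-\sum_{i\in A}H(Y_i|T,Y_{-i})\le\mathsf{DTC}.$$

To bound the negative part, write

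$$\zeta=\log\frac{p(Y_A|T,S)}{p(Y_A|T)}-\log\frac{p(Y_A|T,S)}{(Q_SK)(Y_A)} .$$

Shearer's inequality states that $\mathbb E_AD(\mu_A\|\nu_A)\le\varepsilon D(\mu\|\nu)$ when $\nu$ is a product measure. By Theorem 3.1, the second logarithm therefore has mean at most $\varepsilon\delta$. Now (E1) gives $\mathbb E\zeta_-\le\varepsilon\delta+3=o(\sqrt n)$ and $\mathbb E\omega_-\le1$. By subadditivity and Lemma A.1,

$$\mathbb E\psi(\omega-\zeta)\le\mathbb E\omega+(\lambda-1)\mathsf{DTC}+o(\sqrt n)\le\Delta_V+o(\sqrt n). \tag{12}$$

**Step 2: the other terms of (11) barely depend on the noise.** Replacing $S$ by $U$ in the middle term changes it by at most $C\varepsilon\,\mathbb E\,d_H(S,U)=o(\sqrt n)$ in $L^1$. The result is a function of $(X,Y_A)$.

For $\imath$, draw $\tilde X$ from $P_{X|T,Y_A}$, conditionally independently of $X$. Given $(X,Y_A)$, the law of $T$ is $q_X$. The gradient of $\imath$ in $T$ is $g_X(T)-\mathbb E[g_{\tilde X}(T)\mid T,Y_A]$. The Gaussian Poincaré inequality, Jensen's inequality and Lemma A.3 give

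$$\mathbb E\operatorname{Var}(\imath\mid X,Y_A)\le C\,I(\tilde X;T|X).$$

Let $\hat S=\hat S^A$, which is a function of $(T,Y_A)$. Using the Markov chains $Y_A-X-T$ and $\tilde X-(T,Y_A)-X$,

$$\begin{aligned}
I(\tilde X;T|X)&\le I(\tilde X;T|X,Y_A)\\
&\le H(\hat S|X)+I(X;T|Y_A,\hat S)\\
&\le H(\hat S|U)+H(U|\hat S)+I(X;T|Y_A,U)\\
&\le H(\hat S|U)+H(U|\hat S)+I(X;T|U).
\end{aligned}$$

Lemma A.2 and Theorem 3.2 give $\mathbb E\,d_H(\hat S,U)=O(n^{3/4})$. By (E3) and Theorem 3.2, the last line is $o(n)$.

So the first two terms of (11) sum to a function $F(X,Y_A)$, up to $o(\sqrt n)$ in $L^1$. By (12),

$$\Delta_V\ge\mathbb E\,\psi\big(L-F(X,Y_A)\big)-o(\sqrt n). \tag{13}$$

**Step 3: $L$ fluctuates normally.** Work in an eigenbasis of $\Sigma_x$, with eigenvalues $v_l$ and mean coordinates $\mu_l$. Given $X=x$, the variable $L$ is a constant plus $\sum_l[\frac12(v_l-1)\xi_l^2+\mu_l\sqrt{v_l}\,\xi_l]$. Its mean and variance are

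$$D_x=\tfrac12\sum_l(\mu_l^2+v_l-1-\log v_l),\qquad V_x=\sum_l\big[\mu_l^2v_l+\tfrac12(v_l-1)^2\big].$$

The identity $v-1-\log v=\int_1^v\frac{r-1}r\,dr$ gives

$$2\sigma^2D_x\le V_x\le2\sigma^{-2}D_x. \tag{14}$$

For $|u|\le c$, the cumulant generating function of $L-D_x$ is

$$\sum_l\Big[-\frac12\log\big(1-u(v_l-1)\big)-\frac u2(v_l-1)+\frac{u^2\mu_l^2v_l}{2(1-u(v_l-1))}\Big]=\frac{u^2V_x}2\big(1+O(|u|)\big).$$

Hence $(L-D_x)/\sqrt{V_x}$ converges in law to $\mathcal N(0,1)$ as $V_x\to\infty$, uniformly over the encoder class. Its second moment is one, so the convergence also holds in the 1-Wasserstein distance. Since $\psi$ is Lipschitz and homogeneous,

$$\inf_a\mathbb E[\psi(L-a)\mid X=x]=(\kappa+o(1))\sqrt{V_x}. \tag{15}$$

**Step 4: $D_X\ge nR-o(n)$ with probability tending to one.** We have $\mathbb ED_X=O(n)$, so (14) gives $L-D_X=o(n)$ in probability. Next,

$$L-\log\frac{Q_S(X)}{P^n(X)}=\omega+\log\frac{p(X|T,S)}{Q_S(X)}-\log\frac{p(X|T,S)}{p(X|T)} .$$

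By (E1) and Theorem 3.1, this is $o(n)$ in $L^1$.

Let $\hat\pi$ be the empirical distribution of the symbols of $S$. If $X$ were drawn from $Q_S$, Hoeffding's inequality would put the empirical law of $(S_i,X_i)$ within any fixed distance of $\hat\pi_sQ_s(x)$, except with exponentially small probability. Since $\delta=o(n)$, (E2) shows that the same holds under the true law with probability tending to one.

The empirical law of the $X_i$ tends to $P$, so $\sum_s\hat\pi_sQ_s\to P$ in probability. By compactness and the definition of $R$, with probability tending to one,

$$\frac1n\log\frac{Q_S(X)}{P^n(X)}=\sum_s\hat\pi_sD(Q_s\|P)+o(1)\ge R-o(1).$$

This proves the claim.

Finally, $L$ is independent of $(A,Y_A)$ given $X$, and $\psi\ge0$. Combining (13), (14), (15) and Step 4 gives $\Delta_V\ge\kappa\sigma\sqrt{2nR}-o(\sqrt n)$. ∎

### A.6 Proof of Proposition 4.3

A constant encoder gives the upper bound.

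For the lower bound, fix an encoder and a backward covariance $\Sigma$. After an affine change of coordinates, $\Sigma=I$ and $\mathbb E\mu_X=0$. The best backward mean is $\eta_y=\mathbb E[\mu_X|Y=y]$. Put $G=\mathbb E\,D(P_{T|Y}\|\mathcal N(\eta_Y,I))$. Then$$\tfrac12\mathbb E|\mu_X-\eta_Y|^2\le\mathbb E\,D(q_X\|\mathcal N(\eta_Y,I))=I(X;T)-I(Y;T)+G,$$

so the CEB objective exceeds $n\mathcal L^*$ by $\Delta+G$. We also have

$$I(Y;T)\le\mathbb E\,D(P_{T|Y}\|\gamma)=G+\tfrac12\mathbb E|\eta_Y|^2 .$$

The maximal correlation of $n$ independent copies of a pair equals that of one copy (Witsenhausen, 1975). Thus $\mathbb E|\eta_Y|^2\le\rho^2\,\mathbb E|\mu_X|^2$, or equivalently

$$(1-\rho^2)\,\mathbb E|\eta_Y|^2\le\rho^2\,\mathbb E|\mu_X-\eta_Y|^2 .$$

The three displays combine to give $I(Y;T)\le\rho^2I(X;T)+G$. If $\rho^2\le\beta$, this implies $\Delta+\lambda G\ge n|\mathcal L^*|$, and hence $\Delta+G\ge\beta n|\mathcal L^*|$.

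For the example, take $P(1)=\varepsilon$, $K(1|1)=1-\varepsilon$ and $K(1|0)=\varepsilon/\beta$. As $\varepsilon\to0$, we have $\rho^2\to\beta/(1+\beta)<\beta$. Also $H(X_1|Y_1)=O(\varepsilon)$, while $H(X_1)\sim\varepsilon\log(1/\varepsilon)$. For small $\varepsilon$, therefore,

$$\mathcal L^*\le H(X_1)-\lambda I(X_1;Y_1)<0,$$

and the source is regular by Proposition 2.2. ∎
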